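\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}

\title{A Sharp Horizon--Dimension Threshold for Functional Noise\\ in Private Prospect-Theoretic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that acts for a human user should share the user's attitude to risk and keep the user's rewards secret. Rajabi et al.\ pursue both goals by adding a Gaussian process to value functions defined through cumulative prospect theory (CPT). We determine how far this approach can be taken. Let $d$ be the state dimension, $q$ the utility exponent, and $H\geq 2$ the horizon. Over a broad class of environments, additive noise can protect exact CPT value functions if and only if $q^H>(d-1)/2$. When the inequality holds, a Gaussian process suffices. When it fails, no stochastic process gives any differential privacy guarantee, even for two actions and affine rewards. In the plane, with the customary $q=0.88$, the last admissible horizon is five. We then allow an arbitrary deterministic approximation before the noise is added, and find the optimal order of the error for $d\geq2$. It grows polynomially with the range of the rewards. The optimal error over all mechanisms, which we also find, does not depend on that range.
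\end{abstract}

\section{Introduction}\label{Sec:Intro}

Autonomous systems increasingly use reinforcement learning (RL) to make decisions on behalf of people. The reward given to such a system encodes personal preferences, and anyone who can query its value function may try to recover them. People also do not rank uncertain outcomes by their expectation. Cumulative prospect theory (CPT) \cite{tversky1992} describes their choices through distorted probabilities and a utility that bends sharply at a reference point.

Rajabi, Ramasubramanian, Al Maruf, and Poovendran \cite{rajabi2022} brought these two concerns together. Their algorithm learns a CPT value function on a continuous state space and perturbs it with a Gaussian process, with the aim of making nearby rewards indistinguishable in the sense of differential privacy \cite{dwork2014}. They observed a privacy-utility tradeoff in a planar environment, and left its mathematical description to future work.

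One might hope to improve this method with a better kernel, a non-Gaussian noise, or a better approximation of the value function. We show that the reference point limits all three. A utility that behaves like $t^q$ near zero creates a cusp along the surface where gains turn into losses. Each further step of the CPT recursion can sharpen the cusp, so that its exponent after $H$ steps is $q^H$. The position of the surface depends on the reward, and an adversary can average out noise along its $d-1$ dimensions. Whether the cusp can be hidden depends on the balance between these two effects.

Our contributions are as follows:
\begin{itemize}
\item We prove that additive noise can protect exact CPT value functions in all regular environments (Definition \ref{Def:Env}) if and only if $q^H>(d-1)/2$. The impossibility assumes no moments, continuity, or path measurability of the noise. The same threshold governs all unbiased finite-variance mechanisms under R\'enyi privacy (Theorem \ref{Thm:Threshold}).

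\item For $d\geq2$, we show that no additive noise can be calibrated from a Lipschitz constant and a uniform bound alone (Proposition \ref{Prop:Lip}). This is the calibration used in \cite{rajabi2022}.

\item We characterize the privacy-utility tradeoff for $d\geq 2$ (Theorem \ref{Thm:Tradeoff}). Let rewards have size at most $R$, let neighboring rewards differ by at most $\Delta$, and put $\omega(t)=\max\{t^{q^H},t^q\}$. For fixed $\delta$, the optimal error of additive mechanisms has order
\[
\omega\big(R^{\frac{d-1}{d+1}}(\Delta/\epsilon)^{\frac{2}{d+1}}\big),
\]
and that of unrestricted mechanisms has order $\omega(\Delta/\epsilon)$.
\end{itemize}

Section \ref{Sec:Related} discusses earlier work, and Section \ref{Sec:Prelim} collects definitions. Section \ref{Sec:CPT} describes CPT value functions and our hard example. Section \ref{Sec:Main} contains the mechanisms and main results. Section \ref{Sec:Num} evaluates the bounds for the parameters of \cite{rajabi2022}, and Section \ref{Sec:Conc} concludes.

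\section{Related Work}\label{Sec:Related}

This section places our results within the literature on CPT-based control and private release of functions.

Nested CPT objectives were studied with a known model in \cite{lin2018} and without one in \cite{ramasubramanian2021}. Functional noise for reward privacy was introduced by Wang and Hegde \cite{wang2019}. They analyzed expected rewards on $[0,1]$, and suggested that a recalibrated kernel would handle higher dimensions. The analysis in \cite{rajabi2022} carries their argument over to CPT. Perturbation of the reward itself was studied for finite state spaces and expected rewards in \cite{benvenuti2023}.

The Gaussian process mechanism is due to Hall, Rinaldo, and Wasserman \cite{hall2013}, who asked how much noise is necessary for releasing a function. For a \emph{given} Gaussian or Laplace-type process, privacy requires the released functions to be compatible with its Cameron--Martin space \cite{mirshani2019,lin2023}. Those results do not say whether some other process would succeed. Recent work compares smoothing before and after privatization for functional means \cite{chen2026}. It is also classical that a measure on a Hilbert space admits only a thin set of translations \cite{skorokhod1970}. This is the principle behind Proposition \ref{Prop:Lip}, though our noise need not lie in any function space.

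In finite dimensions, the variance of data-independent noise \cite{edmonds2020} and of unbiased mechanisms \cite{nikolov2023} is bounded below by factorization norms. We borrow from these works the reduction to one linear statistic at a time. The closest geometric result is the discrepancy lower bound for private halfspace counting \cite{muthukrishnan2012}, which concerns jumps across hyperplanes. Our test functions are ridgelets \cite{candes1999}, and Lemma \ref{Lem:Ridge} is a form of the classical smoothing estimate for the Radon transform \cite{natterer1986}. Our mechanisms use $K$-norm noise \cite{hardt2010} and a Lipschitz regularization in the spirit of \cite{kasiviswanathan2013}. In comparison with these works, we identify when \emph{any} additive noise exists for a nonlinear Bellman recursion, and we find the optimal error when arbitrary bias is allowed.

\section{Preliminaries}\label{Sec:Prelim}

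This section fixes the model and states the two results that we import. Throughout, $S=[0,1]^d$, $\kappa=(d-1)/2$, and $t_+=\max\{t,0\}$. Positive constants $c,C$ may change from line to line. They may depend on the environment, the utilities, and the horizon, but not on $R,\Delta,\epsilon,\delta$ unless we say so.

\subsection{MDPs and Rewards}

\begin{definition}\label{Def:Env}
A regular environment is a Markov decision process (MDP) on $S$ with a finite action set $A$, a discount $\gamma\in(0,1)$, and the following data.
\begin{enumerate}
\item Each action has finitely many Lipschitz semialgebraic maps $S\to S$. The next state is obtained by applying one of them, drawn with probabilities that depend only on the action.
\item There is a finite-dimensional space $\mathcal V$ of Lipschitz semialgebraic functions on $S\times A$. The private reward lies in $\mathcal R=\{r\in\mathcal V:\|r\|_\infty\le R\}$.
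\end{enumerate}
\end{definition}

Examples of such rewards are polynomials of bounded degree, splines with fixed knots, and linear combinations of fixed ReLU features.

A function is \emph{definable} if its graph is described by a first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ with real constants. A family with finitely many real parameters is definable if it is so jointly in the parameters and the argument. Semialgebraic functions and real powers are definable. Definability is preserved by composition, finite case distinctions, and suprema or infima over definable sets. Wilkie's theorem and cell decomposition give the following fact.

\begin{proposition}[\cite{wilkie1996,vandendries1998}]\label{Prop:Tame}
For a definable family of functions $[0,1]\to\mathbb R$, there is an integer $N$ with the following property. For each member $f$, the domain splits into at most $N$ intervals, in the interior of each of which $f$ is $C^2$ and $f',f''$ have constant sign.
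\end{proposition}

\subsection{Cumulative Prospect Theory}

Fix $q\in(0,1]$ and $\lambda>0$, and let $u^+(t)=t_+^q$ and $u^-(t)=\lambda(-t)_+^q$. Let $w^\pm:[0,1]\to[0,1]$ be non-decreasing, with $w^\pm(0)=0$ and $w^\pm(1)=1$.

\begin{definition}
The CPT-value of a bounded random variable $X$ is
\begin{align}
\rho_{cpt}(X)={}&\int_0^\infty w^+(\PP(u^+(X)>z))\,dz\nonumber\\
&-\int_0^\infty w^-(\PP(u^-(X)>z))\,dz.\label{Eq:CPT}
\end{align}
\end{definition}

Identity weights with $q=\lambda=1$ give the expectation. The experiments in \cite{rajabi2022} use $q=0.88$ and $\lambda=1$.

\subsection{Gaussian Processes}

Let $e_k$, $k\in\mathbb N_0^d$, be the orthonormal cosine basis of $L^2(S)$. Put $\Lambda_0=\{0\}$ and $\Lambda_j=\{k:2^{j-1}\le|k|_\infty<2^j\}$ for $j\geq1$. The energy of $f$ at level $j$ is $\mathcal E_j(f)=\sum_{k\in\Lambda_j}\langle f,e_k\rangle^2$.

Given $\sigma_j>0$ with $\sum_j2^{jd}\sigma_j^2<\infty$, and independent standard normal variables $\xi_{k,a}$, define
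\begin{equation}\label{Eq:GP}
Z(x,a)=\sum_{j\geq0}\sigma_j\sum_{k\in\Lambda_j}\xi_{k,a}e_k(x).
\end{equation}
Its variance, and the norm of a continuous function $f$ in its reproducing kernel Hilbert space (RKHS), satisfy
\begin{align}
\E Z(x,a)^2&\le2^d\sum_j2^{jd}\sigma_j^2,\label{Eq:Var}\\
\|f\|_K^2&=\sum_{a,j}\sigma_j^{-2}\,\mathcal E_j(f(\cdot,a)).\label{Eq:RKHS}
\end{align}

\subsection{Differential Privacy}

Fix $0<\Delta\le R$. Rewards $r,r'\in\mathcal R$ are \emph{neighbors} if $\|r-r'\|_\infty\le\Delta$; the choice in \cite{rajabi2022} is $\Delta=1$. A \emph{mechanism} assigns to each $r$ a real-valued stochastic process $\M(r)$ on $S\times A$. It is \emph{additive} if $\M(r)=F(r)+Z$, where $F$ is any deterministic map and the law of $Z$ does not depend on $r$.

\begin{definition}
For a finite set of queried state-action pairs, let $P_r$ be the joint law of the answers of $\M(r)$. The mechanism is $(\epsilon,\delta)$-differentially private if $P_r(E)\le e^\epsilon P_{r'}(E)+\delta$ for all finite query sets, neighbors $r,r'$, and events $E$. It is $\epsilon$-R\'enyi private (of order two) if, for all finite query sets and neighbors, $P_r\ll P_{r'}$ and $\int(dP_r/dP_{r'})^2dP_{r'}\le e^\epsilon$.
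\end{definition}

An $(\epsilon,0)$-private mechanism is $\epsilon$-R\'enyi private. Under $(\epsilon,\delta)$-privacy, $P_r$ and $P_{r'}$ are within $\epsilon+\delta$ in total variation.

\begin{proposition}[\cite{hall2013,mironov2017}]\label{Prop:GP}
Let $Z$ be given by \eqref{Eq:GP}, and suppose that $\|F(r)-F(r')\|_K\le\mu$ for all neighbors. Then $F(r)+Z$ is $\mu^2$-R\'enyi private. It is $(\epsilon,\delta)$-differentially private if $\epsilon,\delta\in(0,1)$ and $\mu\le\epsilon/\sqrt{2\ln(2/\delta)}$.
\end{proposition}

\section{CPT-Based Value Functions}\label{Sec:CPT}

This section bounds the roughness of CPT value functions and gives an example that attains the bound. Set $Q^r_0=0$ and
\begin{equation}\label{Eq:Q}
Q^r_n(x,a)=\rho_{cpt}\big(r(x,a)+\gamma\max_{a'}Q^r_{n-1}(x',a')\big),
\end{equation}
where $x'$ is the random next state. This is the CPT-Q iteration of \cite{rajabi2022} with a greedy policy.\footnote{We treat $x'$ as random inside $\rho_{cpt}$, as Algorithm 1 of \cite{rajabi2022} does. The displayed operator in that paper first averages over $x'$. Our proofs apply to both readings.} For a horizon $H$, write
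\[
\alpha=q^H,\qquad \omega(t)=\max\{t^\alpha,t^q\}.
\]
Since $\omega$ is increasing and $\omega(t)/t$ is non-increasing,
\begin{equation}\label{Eq:Omega}
\omega(t)\le(1+t/s)\,\omega(s)\qquad(s>0,\ t\geq0).
\end{equation}

\begin{lemma}\label{Lem:Modulus}
In a regular environment, $Q^r_H(x,a)$ is definable in $(r,x)$. There is a constant $C_0$ such that, for $r\in\mathcal R$ and $r'\in\mathcal V$,
\[
|Q_H^r(x,a)-Q_H^{r'}(y,a)|\le C_0\,\omega\big(R|x-y|+\|r-r'\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Suppose that $X$ takes finitely many values $y_i$ with fixed probabilities. Once their order is fixed, $\rho_{cpt}(X)$ is a fixed linear combination of the $u^\pm(y_i)$. Definability follows by induction.

If $|X-X'|\le t$ almost surely, then $|u^+(X)-u^+(X')|\le t^q$ and $|u^-(X)-u^-(X')|\le\lambda t^q$. Shifting $z$ in \eqref{Eq:CPT} gives
\begin{equation}\label{Eq:Holder}
|\rho_{cpt}(X)-\rho_{cpt}(X')|\le(1+\lambda)t^q.
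\end{equation}
All norms on $\mathcal V$ are equivalent, so $r$ is $CR$-Lipschitz. Put $t=R|x-y|+\|r-r'\|_\infty$, and move $x$ and $y$ by the same random map. The two arguments of $\rho_{cpt}$ in \eqref{Eq:Q} differ by at most $Ct$ when $n=1$. For $n\geq2$, by induction, they differ by at most $C\max\{t,t^{q^{n-1}}\}$. Now apply \eqref{Eq:Holder}.
\end{proof}

All our lower bounds for value functions use one environment, $\mathcal M_0$. Its state stays fixed during an episode, and can be regarded as a context. There are two actions. Declining ($a=0$) earns nothing, and accepting ($a=1$) earns $\ell(x)$, where $\ell$ is a private affine function. We identify the reward with $\ell$. For $t\geq0$, let
\[
g_0(t)=0,\qquad g_n(t)=(t+\gamma g_{n-1}(t))^q.
\]

\begin{lemma}\label{Lem:Example}
In $\mathcal M_0$, for $H\geq2$,
\begin{align*}
Q^\ell_H(x,0)&=\big(\gamma g_{H-1}(\ell(x)_+)\big)^q,\\
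Q^\ell_H(x,1)&=g_H(\ell(x)_+)-\lambda(-\ell(x))_+^q.
\end{align*}
There is $c_0>0$, depending only on $q$ and $\gamma$, such that $(\gamma g_{H-1}(t))^q\geq c_0t^\alpha$ and $g_H(t)\geq c_0\,\omega(t)$ for $t>0$.
\end{lemma}

\begin{proof}
On constants, $\rho_{cpt}$ is the increasing function $u^+-u^-$. By induction, $\max_aQ^\ell_n(x,a)=g_n(\ell(x)_+)$. The formulas follow because $g_n(0)=0$.

If $q<1$, then $g_1(t)=t^q$ and $g_n\geq(\gamma g_{n-1})^q$ give
\[
g_H(t)\geq(\gamma g_{H-1}(t))^q\geq\gamma^{q+\dots+q^{H-1}}t^\alpha.
\]
Also $g_H(t)\geq t^q$, so $c_0=\gamma^{q/(1-q)}$ works. If $q=1$, then $g_n(t)\geq t$ for $n\geq1$, so $c_0=\gamma$ works.
\end{proof}

The sequence $g_n(t)$ is non-decreasing and bounded by $\max\{1,t\}/(1-\gamma)$. Hence $Q^\ell_\infty=\lim_HQ^\ell_H$ exists in $\mathcal M_0$. The lemma extends to $H=\infty$, with $\alpha=\lim_Hq^H\in\{0,1\}$.

\section{Limits of Privacy-Preserving CPT-Based RL}\label{Sec:Main}

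This section proves our main results. We begin with two mechanisms and the statistic that an adversary will use. We then determine when privacy is possible, and at what cost in accuracy.

\subsection{Algorithms}

\begin{algorithm}[!h]
\small
\caption{Smooth-and-Perturb}\label{Alg:Smooth}
\begin{algorithmic}[1]
\REQUIRE Reward $r\in\mathcal R$; privacy level $(\epsilon,\delta)$
\STATE Set $\mu=\epsilon/\sqrt{2\ln(2/\delta)}$, $h=(\Delta/(\mu R))^{2/(d+1)}$, $s=Rh$
\STATE If $h>1$, return the zero function
\STATE Pointwise, $\tilde Q^r:=\min_{r'\in\mathcal R}\big[Q_H^{r'}+C_0\omega(s)\|r-r'\|_\infty/s\big]$
\STATE Obtain $F(r)$ by multiplying the $k$-th cosine coefficient of each $\tilde Q^r(\cdot,a)$ by $\exp(-\pi^2h^2|k|^2/2)$
\STATE Let $m_j$ be the largest multiplier on $\Lambda_j$, and $\Sigma:=\sum_jm_j2^{j\kappa}$
\STATE Set $D=C_0\omega(s)\Delta/s$ and $\sigma_j^2=C_1(D/\mu)^2\Sigma\,m_j2^{-j(d+1)/2}$
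\RETURN $F(r)+Z$, with $Z$ drawn according to \eqref{Eq:GP}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!h]
\small
\caption{Perturb-Reward}\label{Alg:Reward}
\begin{algorithmic}[1]
\REQUIRE Reward $r\in\mathcal R$; privacy level $\epsilon$
\STATE Draw $N\in\mathcal V$ with density proportional to $\exp(-\epsilon\|N\|_\infty/\Delta)$
\RETURN $Q_H^{r+N}$
\end{algorithmic}
\end{algorithm}

\subsubsection{Releasing a value function}

Algorithm \ref{Alg:Smooth} is additive. It makes the value Lipschitz in the reward (\emph{Line 3}), smooths it in the state (\emph{Line 4}), and spreads Gaussian noise over the levels (\emph{Line 6}). The constant $C_1$ is fixed in the proof of Theorem \ref{Thm:Tradeoff}. Algorithm \ref{Alg:Reward} applies the mechanism of \cite{hardt2010} to the reward. It moves the cusp instead of covering it, and is not additive.

\subsubsection{Testing for a cusp}

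Let $B$ be the ball inscribed in $S$, with center $x_0$. For $\theta=(v,b)\in\mathbb S^{d-1}\times[-\frac18,\frac18]$, put $t_\theta(x)=v\cdot(x-x_0)-b$. The section $B\cap\{t_\theta=t\}$ has $(d-1)$-dimensional volume $\nu_b(t)=c_d(\frac14-(t+b)^2)^\kappa$. On $|t|\le\frac18$, this function is Lipschitz and lies between two positive constants, uniformly in $b$.

Let $\zeta(t)=(3-t)^q-(-t)_+^q$ for $t\le 2$. Choose $\psi=\mathbf 1_{[1,2]}+\psi_0$, with $\psi_0$ smooth and compactly supported in $(-2,-1)$, such that
\begin{equation}\label{Eq:Moments}
\int t^k\psi=0\ \ (0\le k<d),\qquad\int\zeta\psi=0\ \text{ if }q<1.
\end{equation}
This is possible because the functions tested in \eqref{Eq:Moments} are linearly independent on $(-2,-1)$. Indeed, for $q<1$ the function $\zeta$ is positive and analytic on $t<0$ and tends to zero at $-\infty$, so it is not a polynomial on that interval. For $0<h\le\frac1{16}$, the test function at scale $h$ is
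\[
\phi_{\theta,h}(x)=h^{-\kappa-1}\psi(t_\theta(x)/h)\,\mathbf 1_B(x).
\]

A \emph{rounding} is a Borel map $x\mapsto\bar x$ from $S$ to a finite subset of $S$. An integral such as $\int\phi_{\theta,h}(x)Y(\bar x)\,dx$ is a finite sum, so it requires only finitely many queries to $Y$.

\subsection{Privacy Analysis}

We need three intermediate results. They show that (i) a fixed function correlates weakly with most tests, (ii) a sufficiently sharp cusp can be detected through any noise, and (iii) value functions have little energy at high levels.

\begin{lemma}\label{Lem:Ridge}
Let $\phi_\theta=\sum_h\phi_{\theta,h}$, where $h$ ranges over $h_0,h_0/2,\dots,h_0/2^{J-1}$ and $h_0\le\frac1{16}$. For uniformly distributed $\theta$ and every $W\in L^2(S)$,
\[
\E_\theta\langle\phi_\theta,W\rangle^2\le C\|W\|_2^2,
\]
where $C$ depends only on $d$ and $q$.
\end{lemma}

\begin{proof}
The function $\psi$ has compact support, bounded variation, and $d$ vanishing moments. Thus $|\hat\psi(\xi)|\le C\min\{|\xi|^d,|\xi|^{-1}\}$. For $\Phi(t)=\sum_hh^{-\kappa-1}\psi(t/h)$, summing two geometric series gives
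\[
|\hat\Phi(\xi)|\le C|\xi|^\kappa\sum_h\min\{|h\xi|^{d-\kappa},|h\xi|^{-1-\kappa}\}\le C|\xi|^\kappa.
\]
We may take $W=0$ outside $B$. For fixed $v$, the function $b\mapsto\langle\phi_\theta,W\rangle$ on $\mathbb R$ has a Fourier transform of modulus $|\hat\Phi(\xi)|\,|\hat W(\xi v)|$. By Plancherel's theorem, the expectation in the lemma is at most
\[
C\int_{\mathbb S^{d-1}}\int_{\mathbb R}|\xi|^{d-1}|\hat W(\xi v)|^2\,d\xi\,dv.
\]
In polar coordinates, this is a constant multiple of $\|W\|_2^2$.
\end{proof}

\begin{definition}
A family $\mathcal F$ of functions on $S$ is exposed if the following holds for every real-valued process $Z$ on $S$ and every $p\in(0,\frac13)$. There are $f\in\mathcal F$ and an event $E$, depending on finitely many coordinates, such that
\[
\PP(Z\in E)\le p,\qquad\PP(f+Z\in E)\geq1-3p.
\]
The family has cusps of order $\alpha\geq0$ if there is $c_1>0$ with the following property. For every affine function $t$ with unit gradient and a zero in $S$, some $f\in\mathcal F$ vanishes on $\{t\le0\}$ and satisfies $f\geq c_1t^\alpha$ on $\{t>0\}$.
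\end{definition}

\begin{lemma}\label{Lem:Exposed}
A family with cusps of order $\alpha\le\kappa$ is exposed.
\end{lemma}

\begin{proof}
Fix $Z$ and $p$. The sets
\[
G_M=\{x:\PP(|Z(x)|>M)\le p\},\qquad M\in\mathbb N,
\]
cover $S$. By Baire's theorem, some $G_M$ is dense in a subcube. Restricting to that subcube and rescaling changes only $c_1$. We may therefore assume that $G_M$ is dense in $S$. Let $\chi$ denote clipping to $[-M-1,M+1]$.

Take the $J$ scales $h=2^{-4},\dots,2^{-J-3}$, and a rounding into $G_M$ with $|\bar x-x|\le2^{-J-4}$. Define
\[
T(Y)=\int\phi_\theta(x)\,\chi(Y(\bar x))\,dx.
\]
Apply Lemma \ref{Lem:Ridge} to each realization of $\chi(Z(\bar x))$ and take expectations. This yields a deterministic $\theta$ with
\begin{equation}\label{Eq:Null}
\E\,T(Z)^2\le C(M+1)^2.
\end{equation}

Let $f\in\mathcal F$ correspond to $t_\theta$, and put $U_h=B\cap\{h\le t_\theta\le2h\}$. Since $\alpha\le\kappa$,
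\begin{equation}\label{Eq:Cusp}
f(\bar x)\geq c_1(h/2)^\alpha\geq c_2h^\kappa\qquad(x\in U_h),
\end{equation}
where $c_2=\min\{1,c_12^{-\alpha}\}$. On the rest of the support of $\phi_{\theta,h}$ we have $t_\theta(x)\le-h$, and hence $f(\bar x)=0$. The map $\chi$ is non-decreasing, and $\chi(z+y)-\chi(z)\geq\min\{y,1\}$ for $|z|\le M$ and $y\geq0$. Therefore
\[
T(f+Z)-T(Z)\geq c_2\sum_h\frac1h\int_{U_h}\mathbf 1\{|Z(\bar x)|\le M\}\,dx.
\]
Without the indicators, the sum is at least $cJ$, because $U_h$ has volume at least $ch$. In expectation, the indicators remove at most a fraction $p$ of it. By Markov's inequality, with probability at least $1-2p$,
\[
T(f+Z)-T(Z)\geq2c_3J,
\]
where $c_3>0$ does not depend on $J$. By \eqref{Eq:Null}, $\PP(|T(Z)|\geq c_3J)\le p$ for large $J$. The event $E=\{T\geq c_3J\}$ has the required properties.
\end{proof}

\begin{lemma}\label{Lem:Energy}
For a definable family of continuous functions on $S$, there is $C$ such that every member $f$ satisfies the following for all $j\geq0$.
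\begin{enumerate}
\item $\mathcal E_j(f)\le C\|f\|_\infty^2\,2^{-j}$.
\item If $|f|\le M$ and $|f(x)-f(y)|\le M|x-y|^\alpha$ on $S$, then $\mathcal E_j(f)\le CM^22^{-j(1+2\alpha)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $j=0$ is immediate. Otherwise, extend $f$ evenly and $2$-periodically in each coordinate. Put $h=2^{-j}$, and let $D_i$ be the forward difference with step $h$ in coordinate $i$. Its Fourier multiplier has modulus $2|\sin(\pi k_ih/2)|$, which is at least $1$ when $2^{j-1}\le|k_i|<2^j$. By Parseval's identity on the period cell,
\begin{equation}\label{Eq:Diff}
\mathcal E_j(f)\le C\sum_i\|D_i^mf\|_2^2,\qquad m=1,2.
\end{equation}

Fix a line parallel to axis $i$. By Proposition \ref{Prop:Tame}, one period splits into at most $N$ intervals, on each of which $f$ is monotone and either convex or concave. Here $N$ is uniform over the family and the line.

The variation of $f$ over a period is at most $2N\|f\|_\infty$. So $\int|D_if|\le2Nh\|f\|_\infty$, and $\int|D_if|^2\le4Nh\|f\|_\infty^2$. Integrating over lines and using \eqref{Eq:Diff} proves the first claim.

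For the second claim, consider $f(t+h)-2f(t)+f(t-h)$ along the line. Its modulus is at most $2Mh^\alpha$. Points within distance $h$ of an endpoint thus contribute at most $4NMh^{1+\alpha}$ to its $L^1$ norm. On the remainder $[y+h,z-h]$ of an interval $[y,z]$, it has constant sign. Its integral there telescopes to
\[
\int_{z-2h}^{z-h}D_if-\int_y^{y+h}D_if,
\]
which has modulus at most $2Mh^{1+\alpha}$. Multiplying the $L^1$ and uniform bounds gives $\int|D_i^2f|^2\le12NM^2h^{1+2\alpha}$. Integrate over lines and use \eqref{Eq:Diff} again.
\end{proof}

We can now state the threshold. A mechanism is \emph{unbiased} if $\E\,\M(r)(x,a)=Q_H^r(x,a)$ for all $r,x,a$.

\begin{theorem}\label{Thm:Threshold}
Let $d\geq1$, $2\le H<\infty$, and $0<\Delta\le R$.
\begin{enumerate}
\item[(a)] Suppose that $q^H>(d-1)/2$. For every regular environment and all $\epsilon,\delta\in(0,1)$, there is a centered Gaussian process $Z$ with continuous paths such that $Q^r_H+Z$ is both $(\epsilon,\delta)$-differentially private and $\epsilon$-R\'enyi private.
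\item[(b)] Suppose that $q^H\le(d-1)/2$. In $\mathcal M_0$, no additive mechanism $Q^r_H+Z$ is $(\epsilon,\delta)$-differentially private for any $\epsilon<\infty$ and $\delta<1$.
\item[(c)] Suppose that $q^H\le(d-1)/2$. In $\mathcal M_0$, no unbiased mechanism with finite variance at each state-action pair is $\epsilon$-R\'enyi private for any $\epsilon<\infty$.
\end{enumerate}
Parts (b) and (c) also hold for $H=\infty$. In that case they apply in every dimension if $q<1$.
\end{theorem}

\begin{proof}
(a) The hypothesis lets us choose $\beta$ with $d/2<\beta<\alpha+1/2$. Take $\sigma_j=\sigma2^{-\beta j}$ in \eqref{Eq:GP}. Fix $0<\tau<\min\{1,\beta-d/2\}$. For $k\in\Lambda_j$ we have $|e_k(x)-e_k(y)|\le C(2^j|x-y|)^\tau$, so
\[
\E|Z(x,a)-Z(y,a)|^2\le C\sigma^2|x-y|^{2\tau}.
\]
Since $Z$ is Gaussian, Kolmogorov's criterion gives a continuous version. By Lemmas \ref{Lem:Modulus} and \ref{Lem:Energy}, with constants that here depend on $R$,
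\[
\sup_{r\in\mathcal R}\|Q_H^r\|_K^2\le\frac C{\sigma^2}\sum_j2^{j(2\beta-1-2\alpha)}\le\frac C{\sigma^2}.
\]
Proposition \ref{Prop:GP} applies once $\sigma$ is large enough.

(b) Let $t$ be affine with unit gradient and a zero in $S$. Then $\ell=\Delta t/\sqrt d$ is a neighbor of the zero reward, whose value function is zero. By Lemma \ref{Lem:Example}, the family $\{Q^\ell_H(\cdot,0):\|\ell\|_\infty\le\Delta\}$ has cusps of order $\alpha\le\kappa$. By Lemma \ref{Lem:Exposed}, privacy would imply $1-3p\le e^\epsilon p+\delta$ for all small $p>0$. This is false when $\delta<1$.

(c) Write $Y^\ell=\M(\ell)(\cdot,0)$. Repeat the construction in Lemma \ref{Lem:Exposed} for the family in (b), with $G_M=\{x:\E\,Y^0(x)^2\le M^2\}$ and without clipping. Lemma \ref{Lem:Ridge} yields $\theta$ with $\E\,T(Y^0)^2\le CM^2$. Let $\ell$ be the neighbor of zero that corresponds to $t_\theta$. Since $T$ is now linear, unbiasedness and \eqref{Eq:Cusp} give $\E\,T(Y^\ell)\geq c_3J$. By R\'enyi privacy and the Cauchy--Schwarz inequality,
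\[
(c_3J)^2\le e^\epsilon\,\E\,T(Y^0)^2\le Ce^\epsilon M^2.
\]
This fails for large $J$.

The proofs of (b) and (c) use the horizon only through Lemma \ref{Lem:Example}, so they cover $H=\infty$.
\end{proof}

\begin{remark}
For $d\geq3$ and finite $H\geq 2$, parts (b) and (c) do not need a power utility. Any strictly increasing concave $u^+$ with $u^+(0)=0$ gives $Q_H^\ell(x,0)\geq u^+(\gamma u^+(\ell(x)_+))$, and hence cusps of order one. This includes expected rewards. The R\'enyi condition in (c) cannot be replaced by approximate privacy: returning $Q_H^r/\delta$ with probability $\delta$, and zero otherwise, is unbiased and $(0,\delta)$-private.
\end{remark}

The analysis in \cite{rajabi2022} concerns a neural network approximation. It calibrates the noise from the Lipschitz constant and the uniform norm of the difference of two networks. These quantities are insufficient already in the plane.

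\begin{proposition}\label{Prop:Lip}
Let $d\geq2$ and $L,\eta>0$. The family of finite ReLU networks that are $L$-Lipschitz and bounded by $\eta$ on $S$ is exposed.
\end{proposition}

\begin{proof}
By restricting to a face, we may take $d=2$. As in Lemma \ref{Lem:Exposed}, we may assume that $G_M$ is dense in $S$. The rescaling changes only $L$, and the functions below vanish on the boundary, so they extend by zero. Round each dyadic square of side $2^{-2J-5}$ to a point of $G_M$ in its interior, and put $W(x)=\chi(Z(\bar x))$.

For a dyadic square $P$ of side $h$, let $\varphi_P$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. The functions $\varphi_P/h$ are orthonormal across all squares and scales. By Bessel's inequality, some scale $h=2^{-j}$ with $J<j\le2J$ satisfies
\[
\sum_P\E\langle\varphi_P,W\rangle^2\le h^2(M+1)^2/J.
\]
Averaging over signs gives a deterministic $\phi=\sum_P\pm\varphi_P$ for which $\E\langle\phi,W\rangle^2$ obeys the same bound.

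Let $\Gamma$ be the union of the boundaries of the half-squares, and set $f=L\phi\,\mathrm{dist}(\cdot,\Gamma)$. This is a signed sum of pyramids, each the positive part of a minimum of four affine functions. Hence $f$ is a finite ReLU network. It is $L$-Lipschitz, and $|f|\le\min\{1,\eta\}$ for large $J$.

Define $T(Y)=\int\phi(x)\chi(Y(\bar x))\,dx$. We have $\phi(x)f(\bar x)\geq0$ almost everywhere. On $\{\mathrm{dist}(x,\Gamma)\geq h/8\}$, which has area $3/8$, we have $\phi(x)f(\bar x)\geq Lh/16$. As before, Markov's inequality gives $T(f+Z)-T(Z)\geq3Lh/256$ with probability at least $1-2p$. Since $\E\,T(Z)^2\le h^2(M+1)^2/J$, the event $\{T\geq3Lh/512\}$ works for large $J$.
\end{proof}

\begin{remark}
It follows that the RKHS estimate in \cite[Lemma 2]{rajabi2022}, which \cite{wang2019} states on an interval, fails for $d\geq2$. No change of kernel or noise law restores the step of \cite[Theorem 1]{rajabi2022} that relies on it. We make no claim about privacy that might arise from other randomness in that algorithm, such as the noise inside its training targets.
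\end{remark}

\subsection{Utility Analysis}

A mechanism can avoid Theorem \ref{Thm:Threshold} by accepting bias. We measure bias and noise together by
\[
\mathrm{err}(\M)=\sup_{r\in\mathcal R,\,x,\,a}\big(\E|\M(r)(x,a)-Q_H^r(x,a)|^2\big)^{1/2}.
\]

\begin{theorem}\label{Thm:Tradeoff}
Let $d\geq2$, $2\le H<\infty$, $0<\delta\le\epsilon\le\frac14$, and $\Delta/\epsilon\le R$. Put
\[
s_*=R^{\frac{d-1}{d+1}}(\Delta/\epsilon)^{\frac2{d+1}}.
\]
\begin{enumerate}
\item[(a)] In $\mathcal M_0$, every additive $(\epsilon,\delta)$-private mechanism has error at least $c\,\omega(s_*)$. In every regular environment, Algorithm \ref{Alg:Smooth} is $(\epsilon,\delta)$-private and has error at most $C(\ln(2/\delta))^{1/(d+1)}\omega(s_*)$.
\item[(b)] In $\mathcal M_0$, every $(\epsilon,\delta)$-private mechanism has error at least $c\,\omega(\Delta/\epsilon)$. In every regular environment, Algorithm \ref{Alg:Reward} is $(\epsilon,0)$-private and has error at most $C\omega(\Delta/\epsilon)$.
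\end{enumerate}
The constant $c$ depends only on $d,q,\lambda,\gamma$, and not on $H$.
\end{theorem}

\begin{proof}
Let $n=\lfloor1/(4\epsilon)\rfloor$, so that $n\geq1/(8\epsilon)$ and $n(\epsilon+\delta)\le\frac12$.

\emph{Lower bound in (a).} We first make a scalar observation. Suppose that $X$ has standard deviation $\varsigma$, and that $X$ and $X+m$ are within $\epsilon+\delta$ in total variation. By translation invariance, $X$ and $X+nm$ are within $\frac12$. Each lies within $3\varsigma$ of its mean with probability at least $\frac89$. Hence $n|m|\le6\varsigma$, and
\begin{equation}\label{Eq:Scalar}
|m|\le48\,\epsilon\,\varsigma.
\end{equation}

Let $F(\ell)+Z$ be private, with error less than a finite number $\eta$. Consider only the action $1$ if $q<1$, and only the action $0$ if $q=1$. We drop the action from the notation. After moving the mean of $Z$ into $F$, we have $|F(\ell)-Q_H^\ell|\le\eta$ and $\E Z(x)^2\le\eta^2$. By Lemma \ref{Lem:Modulus}, a sufficiently fine rounding satisfies
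\begin{equation}\label{Eq:Bias}
|F(\ell)(\bar x)-Q_H^\ell(x)|\le2\eta\qquad(\ell\in\mathcal R,\ x\in S).
\end{equation}
Put $h=c_*(\Delta/(\epsilon R))^{2/(d+1)}\le c_*$, with $c_*\le\frac1{16}$ chosen below. Let $T(Y)=\int\phi_{\theta,h}(x)Y(\bar x)\,dx$. By Lemma \ref{Lem:Ridge} with one scale, we can fix $\theta$ so that $\E\,T(Z)^2\le C\eta^2$.

Set $s=Rh/\sqrt d$, and consider the rewards
\[
\ell_0=Rt_\theta/\sqrt d,\qquad\ell_1=\ell_0-3s.
\]
Both lie in $\mathcal R$, since $|t_\theta|+3h\le\sqrt d/2+5/16\le\sqrt d$. On the support of $\phi_{\theta,h}$, write $t=t_\theta/h\in[-2,2]$. Then $\ell_0=st$ and $\ell_1=s(t-3)<0$. Lemma \ref{Lem:Example} gives
\[
Q_H^{\ell_0}-Q_H^{\ell_1}=
\begin{cases}
g_H(st_+)+\lambda s^q\zeta(t),&q<1,\\
\gamma g_{H-1}(st_+),&q=1.
\end{cases}
\]
In both cases the term containing $g$ vanishes for $t<0$, and is at least $c_0\omega(s)$ on $[1,2]$. For $q<1$, \eqref{Eq:Moments} and the Lipschitz property of $\nu_b$ give $|\int\psi(t)\zeta(t)\nu_b(ht)\,dt|\le Ch$. Thus
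\[
\langle\phi_{\theta,h},Q_H^{\ell_0}-Q_H^{\ell_1}\rangle\geq h^{-\kappa}\big(c\,\omega(s)-Chs^q\big).
\]
As $s^q\le\omega(s)$, a small $c_*$ makes the second term at most half the first. Using \eqref{Eq:Bias} and $\|\phi_{\theta,h}\|_1\le Ch^{-\kappa}$, we obtain
\begin{equation}\label{Eq:Signal}
T(F(\ell_0))-T(F(\ell_1))\geq h^{-\kappa}\big(c\,\omega(s)-C\eta\big).
\end{equation}

Join $\ell_0$ to $\ell_1$ in the convex set $\mathcal R$ by $\lceil3s/\Delta\rceil$ steps between neighbors. The statistic $T(F(\ell)+Z)=T(F(\ell))+T(Z)$ is private. By \eqref{Eq:Scalar}, each step changes $T(F(\ell))$ by at most $C\epsilon\eta$. Comparing with \eqref{Eq:Signal} yields
\[
c\,\omega(s)\le C\eta\big(1+\epsilon h^\kappa+\epsilon Rh^{\kappa+1}/\Delta\big)\le C\eta,
\]
where the last step uses $\kappa+1=(d+1)/2$. Since $s=c_*s_*/\sqrt d$, the bound follows from \eqref{Eq:Omega}. None of these constants depends on $H$.

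\emph{Upper bound in (a).} We now use $\mu,h,s,D,\Sigma$ as in Algorithm \ref{Alg:Smooth}. Since $s=(2\ln(2/\delta))^{1/(d+1)}s_*$, it suffices by \eqref{Eq:Omega} to prove privacy and an error bound $C\omega(s)$. If $h>1$, then $|Q_H^r|\le C_0\omega(R)\le C_0\omega(s)$, and we are done. Assume $h\le1$.

By Lemma \ref{Lem:Modulus} and \eqref{Eq:Omega},
\[
Q_H^r-C_0\omega(s)\le\tilde Q^r\le Q_H^r.
\]
\emph{Line 4} convolves the even periodic extension with $\mathcal N(0,h^2I)$. This operation does not increase the uniform norm. It changes $Q_H^r$ by at most $C_0\E\,\omega(Rh|\xi|)\le C\omega(s)$, where $\xi\sim\mathcal N(0,I)$. The bias is therefore at most $C\omega(s)$.

For neighbors $r,r'$, \emph{Line 3} gives $\|\tilde Q^r-\tilde Q^{r'}\|_\infty\le D$. These differences are continuous, and they form one definable family with parameters $(r,r',R,s,a)$. By Lemma \ref{Lem:Energy}, for each action,
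\[
\mathcal E_j(F(r)-F(r'))\le Cm_j^2D^22^{-j}.
\]
Substituting in \eqref{Eq:RKHS} gives
\[
\|F(r)-F(r')\|_K^2\le\frac{C\mu^2}{C_1\Sigma}\sum_jm_j2^{j\kappa}=\frac{C\mu^2}{C_1}.
\]
Choose $C_1$ so that this is at most $\mu^2$. Privacy follows from Proposition \ref{Prop:GP}.

Finally, $m_j\le\exp(-(2^jh)^2)$ for $j\geq1$, and $\kappa>0$, so $\Sigma\le Ch^{-\kappa}$. By \eqref{Eq:Var}, the standard deviation of the noise is at most
\[
\frac{CD\Sigma}\mu\le C\omega(s)\frac\Delta{\mu Rh^{\kappa+1}}=C\omega(s).
\]

\emph{Lower bound in (b).} The constant functions $\ell=0$ and $\ell=n\Delta$ lie in $\mathcal R$ and are $n$ steps apart. Their output laws at a pair $(x,1)$ are thus within $\frac12$ in total variation. The true values differ by $g_H(n\Delta)\geq c\,\omega(\Delta/\epsilon)$. Under at least one of the two rewards, the output errs by at least half this gap with probability at least $\frac14$.

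\emph{Upper bound in (b).} By the triangle inequality, the densities of $r+N$ and $r'+N$ have ratio at most $e^\epsilon$ for neighbors. Privacy follows by post-processing. The variable $\epsilon\|N\|_\infty/\Delta$ has a Gamma distribution with shape $\dim\mathcal V$ and unit scale. By Lemma \ref{Lem:Modulus} and \eqref{Eq:Omega},
\[
|Q_H^{r+N}-Q_H^r|\le C_0\big(1+\epsilon\|N\|_\infty/\Delta\big)\,\omega(\Delta/\epsilon).
\]
Taking second moments completes the proof.
\end{proof}

\section{Numerical Illustration}\label{Sec:Num}

This section evaluates our bounds at $d=2$ and $q=0.88$, the values used in \cite{rajabi2022}. The numbers come from the theorems and refer to the worst case over regular environments. They are not simulation results.

\begin{table}[!h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$H$ & Exact values plus & Additive & Unrestricted\\
& noise can be private & exponent $2q^H/3$ & exponent $q^H$\\
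\hline\hline
2 & yes & 0.516 & 0.774\\ \hline
5 & yes & 0.352 & 0.528\\ \hline
6 & no & 0.310 & 0.464\\ \hline
10 & no & 0.186 & 0.279\\ \hline
20 & no & 0.052 & 0.078\\ \hline
\end{tabular}
\caption{The threshold, and the exponent of $\Delta$ in the optimal error as $\Delta\to0$ with $R,\epsilon,\delta$ fixed.}
\label{Tab:Exp}
\end{table}

Table \ref{Tab:Exp} and the theorems lead to three observations:
\begin{itemize}
\item exact CPT values in the plane can be protected by additive noise only up to horizon five, whereas expected values can be protected at every finite horizon;
\item as $\Delta\to0$, the best additive mechanism attains only two thirds of the optimal exponent, on both sides of the threshold;
\item with $\Delta=1$ as in \cite{rajabi2022}, fixed $\delta$, and $R\geq1/\epsilon$, the best additive error has order $R^{q/3}\epsilon^{-2q/3}\approx R^{0.29}\epsilon^{-0.59}$, while perturbing the reward attains $\epsilon^{-0.88}$ for every $R$.
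\end{itemize}

\section{Conclusion}\label{Sec:Conc}

We determined the limits of adding functional noise to CPT value functions. In the worst case over regular environments, exact values can be protected precisely when $q^H>(d-1)/2$. Gaussian noise succeeds above this threshold, and every noise fails at or below it. When bias is allowed and $d\geq2$, we found the optimal error of additive mechanisms up to a factor $(\ln(2/\delta))^{1/(d+1)}$, and that of all mechanisms up to a constant. The two are separated by a polynomial factor.

Our upper bounds assume a known model, a finite horizon, and a finite-dimensional reward space, and we do not claim that Algorithm \ref{Alg:Smooth} is computationally efficient. Natural next steps are to obtain these rates from sampled transitions, to find the sharp dependence of the constants on the horizon, and to treat transition probabilities that vary with the state.

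\end{document}
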